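\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\zg}{z_{\mathsf{GMI}}}
\newcommand{\zs}{z_{\mathsf{split}}}
\newcommand{\zi}{z_{\mathsf{IP}}}

\title{How much can generalized cross-polyhedra gain over Gomory cuts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Sankaranarayanan proposed trivially lifted cuts from generalized
cross-polyhedra as a tractable family of multi-row cuts. We determine how much
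these cuts can improve on Gomory mixed-integer (GMI) cuts for pure integer
corner relaxations whose data have common denominator $D$. The answer depends
on the \emph{depth} of the cross-polytope, which measures how often its center
moves during the recursive construction. Our tool is an equivalence between
generalized cross-polytopes of depth $d$ and refutations by $d$ rounds of split
cuts. Without a change of lattice basis, cross-polytopes with a single center,
which are the ones that were implemented, improve the GMI bound by a factor of
at most $D+1$, however many rows are used. The factor is $D$ if their unit cube
contains the origin, and both constants are best possible. For depth $d$ the
best factor lies between $dD+1$ and $(2d-1)D+1$; for $n$ rows and unrestricted
depth it is $\Theta(nD)$. If changes of basis are allowed, the bound
$(2d-1)D+1$ holds relative to the split closure. Finally, already on
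half-integral data with $n$ rows, all cuts of depth $d$ together, in all
lattice bases, can be weaker than one lattice-free cut by a factor
$\Omega(n/d)$.
\end{abstract}

\section{Introduction}

A choice of $n$ rows of a simplex tableau gives rise to the mixed-integer
corner polyhedron
\begin{equation}\label{eq:corner}
X(R,P):=\conv\{(s,y)\in\R^q_+\times\Z^\ell_+ : Rs+Py\in b+\Z^n\},
\end{equation}
where $b\in\R^n\setminus\Z^n$, and $R$ and $P$ have columns $r_i$ and $p_j$.
A closed convex set $B$ is \emph{$(b+\Z^n)$-free} if its interior contains no
point of $b+\Z^n$. Suppose also that $0\in\intr B$. The gauge of $B$ and its
\emph{trivial lifting} are
\[
\psi_B(r):=\inf\{\lambda>0: r\in\lambda B\},\qquad
\widetilde\psi_B(p):=\min\Big\{1,\inf_{z\in\Z^n}\psi_B(p+z)\Big\}.
\]
The \emph{cut of $B$} is the inequality
\begin{equation}\label{eq:cut}
\sum_i\psi_B(r_i)s_i+\sum_j\widetilde\psi_B(p_j)y_j\ \ge\ 1,
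\end{equation}
which is valid for $X(R,P)$; see \cite{DW}. For a single row, with $B$ the
interval between the two points of $b+\Z$ nearest to $0$, it is the Gomory
mixed-integer (GMI) cut.

Basu and Sankaranarayanan \cite{BS} looked for a family of sets whose cuts are
both strong and cheap to compute. They proposed the following one, obtained by
iterating the coproduct operation of \cite{AB,BP}. The construction is
\cite[Definition 2.1]{BS}, up to a translation. The notion of depth is ours.

\begin{definition}[Generalized cross-polytope, depth]\label{def:gcp}
Let $I_1,\dots,I_m$ be closed intervals of length $1$, and choose
$\gamma_k\in I_k$ for each $k$. Put $G_1:=I_1$. For $k=2,\dots,m$ choose
$c^k\in G_{k-1}$ and $\mu_k\in(0,1)$, and let $G_k\subseteq\R^k$ be the convex
hull of
\[
\Big(c^k+\tfrac1{\mu_k}(G_{k-1}-c^k)\Big)\times\{\gamma_k\}
\qquad\text{and}\qquad
\{c^k\}\times\Big(\gamma_k+\tfrac1{1-\mu_k}(I_k-\gamma_k)\Big).
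\]
We call $G_m$ a \emph{generalized cross-polytope on $I_1,\dots,I_m$}. A
partition of $\{1,\dots,m\}$ into blocks of consecutive indices is
\emph{compatible} with the construction if $c^k_i=\gamma_i$ whenever $i<k$ lie
in the same block. The polytope has \emph{depth at most $d$} if it has a
construction with a compatible partition into at most $d$ blocks.
\end{definition}

Depth one means that all stages share one center: $G_m$ is then the convex hull
of $m$ axis-parallel segments through $(\gamma_1,\dots,\gamma_m)$. A
construction that moves its center at most $d-1$ times has depth at most $d$,
and the depth never exceeds $m$. If $b\in\R^m$ and each $I_k$ has its endpoints
in $b_k+\Z$, then $G_m$ is $(b+\Z^m)$-free \cite[Theorem 2.2]{BS}.

Returning to \eqref{eq:corner}, we consider three families of
\emph{generalized cross-polyhedra}.
\begin{itemize}
\item $\cA_d$ consists of the sets
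$B=\{x\in\R^n:(x_{i_1},\dots,x_{i_m})\in G\}$ with $0\in\intr B$. Here
$i_1,\dots,i_m$ are distinct, and $G$ has depth at most $d$ and is built on
intervals $I_k$ with endpoints in $b_{i_k}+\Z$.
\item $\cA_1^0\subseteq\cA_1$ is the subfamily in which the cube
$I_1\times\dots\times I_m$ contains the origin.
\item $\cU_d$ is defined like $\cA_d$, with $Ux$ and $Ub$ in place of $x$ and
$b$, where $U$ ranges over all unimodular matrices.
\end{itemize}
The approximation theorem of \cite{BS} concerns $\cU_n$. It says that for
rational $b$ these cuts approximate the cuts of all maximal $(b+\Z^n)$-free
sets within a factor depending only on $n$ and $b$. The subfamily parametrized
by a center, a weight vector and a unimodular matrix in \cite[Section 1.2]{BS}
is $\cU_1$. The GX-cuts tested in \cite[Section 4]{BS} come from $\cA_1$.

Among the structured instances in those tests, only the \texttt{enlight} family
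showed a real gain. There the LP bound is $0$ and the GMI bound is $1$. GX-cuts
from $2$, $5$ and $10$ rows give bounds of about $1.2$, $1.5$ and $1.9$, while
the two feasible instances have optima $69$ and $71$ \cite[Section 4.3]{BS}.
The generally modest performance is attributed in \cite{BS} to the random
selection of cuts. This suggests the following question.

\begin{question}\label{q:main}
With a perfect selection of cuts and as many rows as we like, how far can
generalized cross-polyhedra go beyond GMI cuts? Is anything lost by using a
single center?
\end{question}

\subsection{Summary of results}

We answer Question~\ref{q:main} for pure integer tableaux in terms of their
denominator. The first result needs neither restriction.

\begin{enumerate}
\item \emph{A generalized cross-polytope is a cutting-plane proof.} The split
disjunctions for \eqref{eq:corner} have the form
$u\cdot(Rs+Py)+z\cdot y\notin(\beta,\beta+1)$, with $u\in\Z^n$, $z\in\Z^\ell$
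and $\beta\in u\cdot b+\Z$. A \emph{refutation} of a polytope is a finite
sequence of rounds of split cuts after which the polytope is empty
(Definition~\ref{def:ref}).

\begin{theorem}\label{thm:equiv}
Let $t$ be a positive vector indexed by the columns of $R$ and $P$, with
entries at most $1$ on the columns of $P$. For $m,d\ge1$ the following are
equivalent.
\begin{enumerate}
\item[(a)] The simplex $\{(s,y)\ge0: t\cdot(s,y)\le1\}$ has a refutation by
$m$ split cuts in at most $d$ rounds.
\item[(b)] There are $A\in\Z^{m\times n}$ and a generalized cross-polytope
$B\subseteq\R^m$ of depth at most $d$, built on intervals $I_k$ with endpoints
in $(Ab)_k+\Z$ and with $0\in\intr B$, such that every coefficient of the cut
of $B$ for the rows $(AR,AP)$ is strictly smaller than the corresponding entry
of $t$.
\end{enumerate}
\end{theorem}

\item \emph{A ceiling that does not depend on the number of rows.} In the
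remaining results there are no continuous columns. An \emph{instance with
denominator $D$} consists of $b\in\frac1D\Z^n\setminus\Z^n$,
$P\in\frac1D\Z^{n\times\ell}$ and costs $w\in\R^\ell_+$. For a family
$\mathcal F$ of sets, let
\[
z(\mathcal F):=\inf\{w\cdot y: y\ge0 \text{ satisfies the cut of every }
B\in\mathcal F\}.
\]
Define $\zg$ in the same way from the GMI cuts of the rows with $b_i\notin\Z$.
Define $\zs$ from the GMI cuts of all aggregated rows $(u^{\top}P,u\cdot b)$
with $u\in\Z^n$ and $u\cdot b\notin\Z$; these give the split closure
\cite{BM}. Let $\zi$ be the integer optimum of the corner relaxation.

\begin{theorem}\label{thm:upper}
For every instance with denominator $D$ and every $d\ge1$,
\begin{enumerate}
\item[(i)] $z(\cA_1^0)\le D\,\zg$;
\item[(ii)] $z(\cA_d)\le\big((2d-1)D+1\big)\,\zg$, and in particular
$z(\cA_1)\le(D+1)\,\zg$;
\item[(iii)] $z(\cU_d)\le\big((2d-1)D+1\big)\,\zs$.
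\end{enumerate}
\end{theorem}

\item \emph{Tightness.} Parts (i) and (ii) are exact for a single center, and
part (ii) is within a factor $2$ of the truth for every depth.

\begin{theorem}\label{thm:examples}
Let $D\ge2$.
\begin{enumerate}
\item[(i)] For every $n\ge2$ there is an instance with denominator $D$, $n$
rows and $n$ columns such that $\zg=1$ and
$z(\cA_n)=\zi\ge\frac{(n-1)D}2+1$. For $n=2$ it satisfies $z(\cA_1^0)=\zi=D$.
\item[(ii)] For every $d\ge1$ and $\varepsilon>0$ there is an instance with
denominator $D$ such that $\zg\le1+\varepsilon$ and $z(\cA_d)=\zi=dD+1$.
\end{enumerate}
\end{theorem}

Thus the largest gain of $\cA_n$ over GMI cuts on $n\ge2$ rows is $\Theta(nD)$.
On the instance in (i), the cuts with a single center give at most $D+1$. They
lose a factor $\Omega(n)$ against the recursive family.

\item \emph{A lower bound on the approximation factor.} Unimodular
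transformations do not make up for small depth.

\begin{theorem}\label{thm:approx}
Let $n>2000$, $b\in\frac12\Z^n\setminus\Z^n$ and
$K:=\lfloor(n-1)/2000\rfloor$. There is a half-integral matrix $P$ with
$8(n-1)$ columns such that, for unit costs:
\begin{enumerate}
\item[(i)] the cut of one maximal $(b+\Z^n)$-free set implies
$\sum_jy_j\ge K$;
\item[(ii)] $\zs\le4$, and $z(\cU_d)\le16d-4$ for every $d\ge1$;
\item[(iii)] after enough zero rows are appended to $P$ and $b$, part (ii)
still holds and $z(\cU_d)\ge\min\{d,K\}$ for every $d\ge1$.
\end{enumerate}
\end{theorem}

Hence any approximation theorem for $\cU_d$ has a factor $\Omega(n/d)$, even
for half-integral $b$. In particular, the factor for the parametrized family
$\cU_1$ is at least linear in $n$, and a factor independent of $n$ requires
depth $\Omega(n)$. Part (iii) shows that Theorem~\ref{thm:upper}(iii) has the
right order in $d$ when $D=2$.
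\end{enumerate}

\subsection{Discussion}

On half-integral pure integer tableaux, no selection rule can take GX-cuts
beyond three times the GMI bound of the corner relaxation, or beyond twice that
bound if the cube contains the origin. The \texttt{enlight} instances model a
puzzle by parity equations, and their tableau is half-integral in the basis of
auxiliary quotient variables. The reported bounds, which rise to $1.98$ with
ten rows, are what a ceiling of $2$ would suggest. This is only an
interpretation of the experiment: we do not know which bases were used, and our
theorems concern the corner relaxation rather than the full LP. The theorems do
identify what must change to pass the ceiling with a fixed lattice basis,
namely that the center has to move.

Theorem~\ref{thm:upper} has no analogue for continuous columns. Rational
continuous columns can be scaled to be integral, and triangle cuts can be
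arbitrarily stronger than the split closure \cite{BBCM}. We leave two questions
open. One is the exact constant in Theorem~\ref{thm:upper}(ii) for $d\ge2$. The
other is the approximation factor of the unrestricted family $\cU_n$, for which
Theorem~\ref{thm:approx} gives no lower bound.

\subsection{Related literature}

Averkov, Basu and Paat \cite{ABP} determine how many facets a family of
lattice-free sets needs in order to have a finite approximation factor. Their
negative results use continuous columns and a restriction on the number of
facets. The sets in $\cU_1$ can have $2^n$ facets, so those results do not
apply here. For half-integral $b$, the proof in \cite{BS} gives the factor
$2^{O(n^2)}$ for $\cU_n$. We know of no earlier bound on the gain of these cuts
over GMI cuts, and of no earlier lower bound on the approximation factor of
$\cU_1$ that grows with $n$.

Lattice-free cuts have been related to multi-term disjunctions in \cite{DDG},
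and through parametric cross-polytopes in \cite{BQ}. Their split rank is
studied in \cite{DL,BCM}. Theorem~\ref{thm:equiv} is not a statement about
split rank. The triangle $\conv\{0,2e_1,2e_2\}$ has depth one, yet its cut can
have infinite split rank \cite{CKS,DL}. The difference is that in
Theorem~\ref{thm:equiv}(a) the reversed inequality is available as an
assumption. This way of using cuts is the design-and-verify scheme of Dey and
Pokutta \cite{DP}. The strength of split cuts in extended formulations, such as
our simplex, is studied in \cite{BDG}.

Bodur, Del Pia, Dey and Molinaro \cite{BDDM} show that one round of split cuts
gains at most a factor $2$ on well-behaved packing and covering problems, hence
at most $2^d$ in $d$ rounds. Our setting involves congruences and an added
assumption, and the gain is linear in $d$. The proof of
Theorem~\ref{thm:upper} follows the method of protected points from
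\cite{CCH,BGHMP}. Using expanding parity systems as hard instances is standard
in proof complexity \cite{BW,BGHMP}. The induction in the proof of
Theorem~\ref{thm:approx}(iii) is modelled on the notion of pitch in \cite{BZ}.

\subsection{Outline}

Section~\ref{sec:ref} relates generalized cross-polytopes to refutations and
proves Theorem~\ref{thm:equiv}. Section~\ref{sec:upper} uses one direction of
this equivalence to prove Theorem~\ref{thm:upper}. Section~\ref{sec:examples}
uses the other to prove Theorem~\ref{thm:examples}. Section~\ref{sec:approx}
proves Theorem~\ref{thm:approx}.

\section{Generalized cross-polytopes and split refutations}\label{sec:ref}

Throughout this section $Q\subseteq\R^N$ is a full-dimensional simplex,
$x=(x_1,\dots,x_m):\R^N\to\R^m$ is an affine map, and
$I_k=[\beta_k,\beta_k+1]$. The $k$-th \emph{slab} is the set
$S_k:=\{\xi\in\R^N:x_k(\xi)\in\intr I_k\}$. We fix
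$0=k_0<k_1<\dots<k_d=m$, and call $\{k_{h-1}+1,\dots,k_h\}$ the $h$-th block.

\begin{definition}[Refutation]\label{def:ref}
Given affine functions $f_1,\dots,f_m$, put
\[
Q_k:=\{\xi\in Q: f_i(\xi)\ge0\text{ for all }i>k\},\qquad k=0,\dots,m.
\]
The functions form a \emph{refutation} of $Q$ if $Q_0=\emptyset$ and
$f_k\ge0$ on $Q_{k_h}\setminus S_k$ whenever $k$ is in block $h$.
\end{definition}

So each slab supplies one split cut and each block is one round, starting with
block $d$. The main statement of this section is the following.

\begin{theorem}\label{thm:dict}
The simplex $Q$ has a refutation if and only if $x(Q)\subseteq\intr G$ for
some generalized cross-polytope $G$ on $I_1,\dots,I_m$ whose construction is
compatible with the blocks. In that case $G$ can be chosen with
$\gamma_k\in\intr I_k$ for all $k$.
\end{theorem}

We first derive Theorem~\ref{thm:equiv} from it.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
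Let $Q$ be the simplex in (a). A list of $m$ split disjunctions is described by
integer matrices $A$ and $Z$, which define $x(s,y)=ARs+(AP+Z)y$, and by
intervals $I_k$ with endpoints in $(Ab)_k+\Z$. Let $z_j$ be the columns of $Z$.
The vertices of $Q$ are mapped to $0$, $Ar_i/t_i$ and $(Ap_j+z_j)/t_j$. Hence
$x(Q)\subseteq\intr B$ if and only if $0\in\intr B$, $\psi_B(Ar_i)<t_i$ for all
$i$, and $\psi_B(Ap_j+z_j)<t_j$ for all $j$. Since $t_j\le1$, a vector $z_j$
with the last property exists if and only if $\widetilde\psi_B(Ap_j)<t_j$. Now
apply Theorem~\ref{thm:dict}.
\end{proof}

Both directions of Theorem~\ref{thm:dict} use the same bookkeeping. A
\emph{representation at stage $k$} is a finite list of points $v\in G_k$, with
affine functions $\lambda_v$ on $\R^N$ called weights, such that
\begin{equation}\label{eq:rep}
\sum_v\lambda_v=1,\qquad \sum_v\lambda_v\,v=(x_1,\dots,x_k),\qquad
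\lambda_v\ge0\ \text{ on }Q_k .
\end{equation}
The two equations are identities on $\R^N$. Within stage $k$ we write
$c,\gamma,\mu,\beta$ for $c^k,\gamma_k,\mu_k,\beta_k$.

\begin{lemma}\label{lem:forward}
If $x(Q)\subseteq\intr G_m$ and the construction of $G_m$ is compatible with
the blocks, then $Q$ has a refutation.
\end{lemma}

\begin{proof}
We define $f_m,f_{m-1},\dots,f_1$ in this order, maintaining a representation.
At stage $m$ the points are the images of the vertices of $Q$, and the weights
are the barycentric coordinates. In passing from stage $k$ to stage $k-1$, each
point $v$ is replaced by one descendant $g_v$, and $c^k$ is added to the list.

Call a point \emph{original} if it descends from a vertex of $Q$. At stage $k$,
call it \emph{fresh} if it is, or descends from, a point $c^j$ with $j>k$ in
the block of $k$. Besides \eqref{eq:rep} we maintain two properties.
\begin{enumerate}
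\item[(O)] Original points lie in $\intr G_k$, and their weights are positive
multiples of the barycentric coordinates.
\item[(F)] A fresh point $v$ has $v_i=\gamma_i$ for all $i\le k$ in the block
of $k$.
\end{enumerate}

Let $k\ge2$. By Definition~\ref{def:gcp}, every $v\in G_k$ can be written as
\begin{equation}\label{eq:dec}
v=\big(c+\rho_v(g_v-c),\ \gamma+\sigma_v(e_v-\gamma)\big),\qquad
\mu\rho_v+(1-\mu)\sigma_v=1,
\end{equation}
with $g_v\in G_{k-1}$, $e_v\in I_k$ and $\rho_v,\sigma_v\ge0$. If $v$ is
original, we choose $\rho_v,\sigma_v>0$, $g_v\in\intr G_{k-1}$ and
$e_v\in\intr I_k$. This is possible because the relative interior of
$\conv(C\cup C')$, for convex $C$ and $C'$, consists of the strict convex
combinations of relative interior points of $C$ and of $C'$
\cite[Theorem 6.9]{Rock}.

If $v$ is fresh, then $v=(v',\gamma)$, where $v'$ lies in the projection
$c+\frac1\mu(G_{k-1}-c)$ of $G_k$. We choose $\sigma_v=0$, $\rho_v=1/\mu$ and
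$g_v=c+\mu(v'-c)$. By compatibility and (F), both $c$ and $g_v$ have $i$-th
coordinate $\gamma_i$ for all $i<k$ in the block of $k$. For all other points,
any choice in \eqref{eq:dec} will do.

Define
\begin{equation}\label{eq:fk}
f_k:=\sum_v\lambda_v\sigma_v-1 .
\end{equation}
From \eqref{eq:rep} and \eqref{eq:dec} we get
$\sum_v\lambda_v\rho_v=1-\frac{1-\mu}{\mu}f_k$, and
\[
(x_1,\dots,x_{k-1})=\sum_v\lambda_v\rho_v\,g_v+\frac{1-\mu}{\mu}f_k\,c .
\]
This is a representation at stage $k-1$, because $f_k\ge0$ on $Q_{k-1}$. It
satisfies (O) and (F).

For $k=1$ we write $v=\gamma+\sigma_v(e_v-\gamma)$ with $e_v\in I_1$. We take
$\sigma_v=0$ for fresh points, $0<\sigma_v<1$ and $e_v\in\intr I_1$ for
original points, and $\sigma_v=1$ otherwise. Define $f_1$ by \eqref{eq:fk}. At
every point of $Q_1$ the weights are nonnegative with sum $1$, and some
original weight is positive. So $f_1<0$ on $Q_1$, that is, $Q_0=\emptyset$.

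It remains to check that the cuts are valid. Let $k$ be in block $h$, and let
$\xi\in Q_{k_h}$ satisfy $f_k(\xi)<0$. For every $k\ge1$ we have
\[
x_k=-f_k\,\gamma+\sum_v\lambda_v\sigma_v\,e_v ,
\]
and the coefficients on the right sum to $1$. Fresh points contribute nothing,
since $\sigma_v=0$. The weight of any other point is a nonnegative multiple of
a weight from stage $k_h$, so it is nonnegative at $\xi$. Thus $x_k(\xi)$ is a
convex combination of points of $I_k$. Some original point has
$\lambda_v(\xi)\sigma_v>0$ and $e_v\in\intr I_k$. Hence $\xi\in S_k$.
\end{proof}

For the converse we need a form of Farkas' lemma.

\begin{lemma}\label{lem:farkas}
Let $C$ be a polytope and let $f,g$ be affine functions with $g>0$ on
$C\cap\{f\ge0\}$. Then $g-\kappa f>0$ on $C$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
The image of $C$ under $(f,g)$ is compact and convex, and it misses the closed
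quadrant $\R_+\times\R_-$. Strict separation gives $\alpha,\alpha'\ge0$ with
$\alpha'g-\alpha f>0$ on $C$. By compactness, both multipliers can be increased
slightly, so we may take them positive.
\end{proof}

\begin{lemma}\label{lem:backward}
If $Q$ has a refutation, then $x(Q)\subseteq\intr G_m$ for some generalized
cross-polytope $G_m$ on $I_1,\dots,I_m$ whose construction is compatible with
the blocks and has $\gamma_k\in\intr I_k$ for all $k$.
\end{lemma}

\begin{proof}
\emph{Step 1: strict cuts.} We may assume that $f_k>0$ on
$Q_{k_h}\setminus S_k$ for $k$ in block $h$. To arrange this, add a constant
$\varepsilon_h>0$ to every function in block $h$. By compactness, $Q_0$ stays
empty if all $\varepsilon_h$ are small. Once $\varepsilon_h$ is fixed, the
functions in block $h$ are positive on the compact sets
$Q_{k_h}\setminus S_k$. They remain so when $Q_{k_h}$ is enlarged by
sufficiently small $\varepsilon_{h+1},\dots,\varepsilon_d$. So we can choose
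$\varepsilon_1,\varepsilon_2,\dots,\varepsilon_d$ in turn.

\emph{Step 2: a normal form for each cut.} Let $k$ be in block $h$. Apply
Lemma~\ref{lem:farkas} to each side of the slab. We obtain $a,a'>0$ such that
the functions
\[
\lambda_k^-:=\frac{f_k}{a}+(\beta+1-x_k),\qquad
\lambda_k^+:=\frac{f_k}{a'}+(x_k-\beta)
\]
are positive on $Q_{k_h}$. Multiplying $f_k$, $a$ and $a'$ by a common positive
number, we may assume $1/a+1/a'=1$. Put
$\gamma_k:=\beta/a+(\beta+1)/a'\in\intr I_k$. Then
\begin{equation}\label{eq:normal}
\lambda_k^-+\lambda_k^+=1+f_k,\qquad
\lambda_k^-(\beta-\gamma)+\lambda_k^+(\beta+1-\gamma)=x_k-\gamma .
\end{equation}

\emph{Step 3: the construction.} For $k=1,\dots,m$ we build $G_k$ and a
representation at stage $k$ in which the points have convex hull $G_k$ and all
weights are strictly positive on $Q_k$. Each stage creates two points, and each
point of the previous stage has one descendant. A point is now called
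\emph{fresh} if it is, or descends from, one of the two points created at a
stage of the current block. Otherwise it is \emph{old}. For $k$ in block $h$ we
maintain two properties.
\begin{enumerate}
\item[(F$'$)] The weights of fresh points are positive on $Q_{k_h}$.
\item[(O$'$)] There is an old point, and every old point $v$ has
$v_i=\gamma_i$ for all $i\le k$ in block $h$.
\end{enumerate}

At stage $1$ take the fresh points $\beta_1$ and $\beta_1+1$ with weights
$\lambda_1^-$ and $\lambda_1^+$, and the old point $\gamma_1$ with weight
$-f_1$. The last weight is positive on $Q_1$ because $Q_0=\emptyset$. The
equations in \eqref{eq:rep} follow from \eqref{eq:normal}.

Let $k\ge2$. If $k$ is the first index of its block, all points of stage $k-1$
are now regarded as old. For an old point $v$ we have $\lambda_v>0$ on
$Q_{k-1}=Q_k\cap\{f_k\ge0\}$. So Lemma~\ref{lem:farkas} gives $\kappa_v>0$ with
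\begin{equation}\label{eq:kappa}
\lambda_v-\kappa_vf_k>0\quad\text{on }Q_k .
\end{equation}
For a fresh point, \eqref{eq:kappa} holds with $\kappa_v:=0$, by (F$'$) and
$Q_k\subseteq Q_{k_h}$. Define
\[
\theta:=\sum_v\kappa_v>0,\qquad c^k:=\frac1\theta\sum_v\kappa_vv\in G_{k-1},
\qquad \mu_k:=\frac1{1+\theta}.
\]
As $c^k$ is a convex combination of old points, $c^k_i=\gamma_i$ for all $i<k$
in the block of $k$. This is compatibility. The points and weights of stage $k$
are
\[
\begin{array}{ll}
\big(c+\frac1\mu(v-c),\ \gamma\big)
 &\text{with weight }\mu(\lambda_v-\kappa_vf_k),\text{ for each point $v$ of
 stage $k-1$},\\[3pt]
\big(c,\ \gamma+\frac1{1-\mu}(\beta-\gamma)\big)
 &\text{with weight }(1-\mu)\lambda_k^-,\\[3pt]
\big(c,\ \gamma+\frac1{1-\mu}(\beta+1-\gamma)\big)
 &\text{with weight }(1-\mu)\lambda_k^+ .
\end{array}
\]
Their convex hull is $G_k$. The weights are positive on $Q_k$, and their sum is
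$\mu(1-\theta f_k)+(1-\mu)(1+f_k)=1$. The weighted sum of the points has last
coordinate $x_k$, by \eqref{eq:normal}. Its other coordinates are
\[
c+\sum_v(\lambda_v-\kappa_vf_k)(v-c)=\sum_v\lambda_vv=(x_1,\dots,x_{k-1}),
\]
because $\sum_v\kappa_v(v-c)=0$. Properties (F$'$) and (O$'$) are preserved.

At stage $m$ we have $Q_m=Q$. So every point of $x(Q)$ is a strictly positive
convex combination of points whose convex hull is the full-dimensional polytope
$G_m$. It therefore lies in $\intr G_m$.
\end{proof}

Lemmas~\ref{lem:forward} and~\ref{lem:backward} together prove
Theorem~\ref{thm:dict}.

\section{Upper bounds on the gain over Gomory cuts}\label{sec:upper}

To prove Theorem~\ref{thm:upper}, we show that a cut which is too strong would
give a refutation in too few rounds. The reason is that a point satisfying the
GMI cuts can escape from any slab by gaining and losing at most $D$ units in
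its coordinates. We write $\alpha_+:=\max\{\alpha,0\}$.

\begin{lemma}\label{lem:move}
Let $a\in\Z^J$, $\beta\in\Z$ and $y\in\R^J_+$ satisfy
$\beta<a\cdot y<\beta+D$. If $\beta<0<\beta+D$, assume also that
\begin{equation}\label{eq:gauge}
\sum_j\max\Big\{\frac{a_j}{\beta+D},\frac{a_j}{\beta}\Big\}\,y_j\ \ge\ 1 .
\end{equation}
Then $y$ is a convex combination of two points $y^-,y^+\in\R^J_+$ with
$a\cdot y^-=\beta$ and $a\cdot y^+=\beta+D$, each of which satisfies
\[
\sum_j(y^\pm_j-y_j)_+\le D\qquad\text{and}\qquad\sum_j(y_j-y^\pm_j)_+\le D .
\]
\end{lemma}

\begin{proof}
Let $A^+:=\sum_{a_j>0}a_jy_j$ and $A^-:=\sum_{a_j<0}|a_j|y_j$. We only rescale
the coordinates with $a_j>0$ by one factor and those with $a_j<0$ by another.
Nonzero entries of $a$ have absolute value at least $1$. So changing $A^+$ or
$A^-$ by $\delta$ changes the sum of the rescaled coordinates by at most
$|\delta|$.

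If $\beta\ge0$, then $A^+>\beta+A^-\ge0$. Keep $A^-$, and move $A^+$ to
$\beta+A^-$ for $y^-$ and to $\beta+D+A^-$ for $y^+$. The case $\beta+D\le0$ is
symmetric.

Otherwise put $H:=\beta+D$ and $L:=-\beta$, both positive. Inequality
\eqref{eq:gauge} says $A^+/H+A^-/L\ge1$. Hence there are $\eta\ge0$ and
$\lambda\in\R$ with
\[
A^+=\eta+\lambda H,\qquad A^-=\eta+(1-\lambda)L .
\]
Then $a\cdot y=\beta+\lambda D$, so $0<\lambda<1$, and both $A^+$ and $A^-$ are
positive. Move $(A^+,A^-)$ to $(\eta+H,\eta)$ for $y^+$, and to
$(\eta,\eta+L)$ for $y^-$. Then $y=\lambda y^++(1-\lambda)y^-$. In each move,
one of $A^+,A^-$ increases and the other decreases, each by at most $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda:=D$ in part (i), and $\Lambda:=(2d-1)D+1$ in parts (ii) and (iii).
By the \emph{reference cuts} we mean the cuts that define $\zg$ in (i) and
(ii), and those that define $\zs$ in (iii). They have right-hand side $1$ and
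coefficients in $[0,1]$. Let $y^*\ge0$ satisfy them, let $B$ belong to the
family in question, and put $\pi_j:=\widetilde\psi_B(p_j)$. It suffices to
prove that $\Lambda y^*$ satisfies the cut of $B$. Suppose instead that
$\pi\cdot y^*<1/\Lambda$.

\emph{Removing columns with large coefficients.} Let
$J:=\{j:\pi_j<1/\Lambda\}$ and $\delta:=\sum_{j\notin J}y^*_j$. Then
$\delta\le\Lambda\,\pi\cdot y^*<1$. Define $\bar y\in\R^J_+$ by
$\bar y_j:=y^*_j/(1-\delta)$. Extended by zeros, $\bar y$ satisfies the
reference cuts, since their coefficients are at most $1$. In particular
$J\ne\emptyset$. Moreover,
\[
\sum_{j\in J}\pi_j\bar y_j\ \le\
\frac{\pi\cdot y^*-\delta/\Lambda}{1-\delta}\ <\ \frac1\Lambda .
\]
So we can choose $t\in\R^J$ with
\begin{equation}\label{eq:t}
\pi_j<t_j<1/\Lambda\quad(j\in J),\qquad t\cdot\bar y<1/\Lambda .
\end{equation}

\emph{The refutation.} For $j\in J$ choose $\hat p_j\in p_j+\Z^n$ with
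$\psi_B(\hat p_j)<t_j$. Write
$B=\{\zeta\in\R^n:(u_1\cdot\zeta,\dots,u_m\cdot\zeta)\in G\}$, where the $u_k$
are unit vectors in (i) and (ii), and integer vectors in (iii). Let
\[
Q:=\{y\in\R^J_+:t\cdot y\le1\},\qquad
x_k(y):=\sum_{j\in J}(u_k\cdot\hat p_j)\,y_j .
\]
Then $x(Q)\subseteq\intr G$. By Theorem~\ref{thm:dict}, $Q$ has a refutation in
at most $d$ rounds, with $d=1$ in part (i).

After multiplication by $D$, each slab takes the form
$\{y:\beta<a\cdot y<\beta+D\}$ with $a\in\Z^J$ and $\beta\in\Z$. If
$\beta<0<\beta+D$, then $u_k\cdot b\notin\Z$, and the GMI cut of the row
$(u_k^\top P,u_k\cdot b)$ is a reference cut. Its coefficients are the trivial
lifting of the gauge of $I_k$, so they are at most those in \eqref{eq:gauge}.
Thus \eqref{eq:gauge} holds at every point that satisfies the reference cuts.

\emph{Parts (ii) and (iii).} Put $C_0:=Q$. For $h=1,\dots,d$, let $C_h$ be the
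set of $y\in\R^J_+$ that satisfy all reference cuts with the right-hand side
raised to $(h-1)D+1$, and also
\[
t\cdot y\le1-hD/\Lambda .
\]
Then $C_0\supseteq C_1\supseteq\dots\supseteq C_d$. We claim that every point
of $C_h$ survives the first $h$ rounds.

This is clear for $h=0$. Let $y\in C_h$ with $h\ge1$, and let $f\ge0$ be a cut
of round $h$. By induction, all of $C_{h-1}$ survives the earlier rounds. If
$y$ is outside the slab of $f$, then $f(y)\ge0$. Otherwise take $y^\pm$ from
Lemma~\ref{lem:move}. In passing from $y$ to $y^\pm$, the value $t\cdot y$
increases by at most $D/\Lambda$, by \eqref{eq:t}. The left-hand side of each
reference cut decreases by at most $D$. Hence $y^\pm\in C_{h-1}$. Both points
are outside the slab, so $f(y^\pm)\ge0$, and therefore $f(y)\ge0$. This proves
the claim.

Since $\Lambda=\big((d-1)D+1\big)+dD$, the point $\big((d-1)D+1\big)\bar y$
lies in $C_d$, by \eqref{eq:t}. It survives all rounds, a contradiction.

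\emph{Part (i).} Now there is one round, and $\beta\le0\le\beta+D$ for every
slab $S$. We show that $\bar y\in\conv(Q\setminus S)$. Then $\bar y$ survives
the round, which is again a contradiction.

Suppose first that $\beta=0$ or $\beta=-D$. At a vertex $v$ of $Q$, the value
$a\cdot v$ is either $0$ or of the form $a_j/t_j$ with $a_j\ne0$. In the latter
case $|a\cdot v|>D$. So no vertex of $Q$ lies in $S$, and $\bar y\in Q$ is a
convex combination of these vertices.

Suppose next that $\beta<0<\beta+D$, and let $\varphi_j$ be the coefficient of
$y_j$ in \eqref{eq:gauge}. Then $\bar y$ lies in the polytope
$Q':=Q\cap\{\varphi\cdot y\ge1\}$. If $a_j=0$ then $\varphi_j=0$. If $a_j\ne0$
then $\varphi_j\ge1/D>t_j$. So the vertices of $Q$ that belong to $Q'$ are
exactly the points $e_j/t_j$ with $a_j\ne0$. Every other vertex of $Q'$ lies on
an edge joining such a point to $0$, or to some $e_i/t_i$ with $a_i=0$.
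Consequently each vertex $v$ of $Q'$ has exactly one index $j$ with
$a_jv_j\ne0$, and $\varphi_jv_j\ge1$ for this index. This means
$a\cdot v\ge\beta+D$ or $a\cdot v\le\beta$. Hence
$\bar y\in Q'\subseteq\conv(Q\setminus S)$.
\end{proof}

\section{Instances on which the gain is attained}\label{sec:examples}

By Theorem~\ref{thm:dict}, we can exhibit strong cuts by writing down short
derivations, without computing any cross-polytope.

\begin{lemma}\label{lem:bound}
Let $w>0$ and $K'>0$, and let $\hat P-P$ be an integer matrix. Suppose that
$Q=\{y\ge0:w\cdot y\le K'\}$ has a refutation in $d$ rounds in which
$x_1,\dots,x_m$ are distinct rows of $\hat Py$, and each interval has its
endpoints in $b_i+\Z$ for the corresponding row $i$. Then some $B\in\cA_d$ has
$\widetilde\psi_B(p_j)\le w_j/K'$ for all $j$, so its cut implies
$w\cdot y\ge K'$. If $d=1$ and all intervals contain $0$, then
$B\in\cA_1^0$.
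\end{lemma}

\begin{proof}
Theorem~\ref{thm:dict} gives $G$ with $x(Q)\subseteq\intr G$. The corresponding
set $B\subseteq\R^n$ contains $0$ and the points $K'\hat p_j/w_j$ in its
interior. Hence $\widetilde\psi_B(p_j)\le\psi_B(\hat p_j)\le w_j/K'$.
\end{proof}

We write a row with denominator $D$ as a congruence modulo $D$, and we describe
its interval after multiplication by $D$. For a set $T$ of columns, let
$y(T):=\sum_{j\in T}y_j$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(i) Let $\phi_0,\phi_1,\phi_2,\dots$ be the sequence
$0,\,1,\,D,\,D+1,\,2D,\,2D+1,\dots$. It satisfies
$\phi_i-D<\phi_{i-1}<\phi_i$ and $\phi_n\ge\frac{(n-1)D}2+1$. Take unit costs
and the rows
\[
y_1+\dots+y_i\equiv\phi_i\pmod D,\qquad i=1,\dots,n .
\]
The point $y_i=\phi_i-\phi_{i-1}$ is feasible, so $\zi\le\phi_n$. The
fractional rows are those with $i$ odd, and their GMI cuts are
$y_1+\dots+y_i\ge1$. Hence $\zg=1$.

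Let $0<K'<\phi_n$. In round $i$ we use row $i$ with the interval
$[\phi_i-D,\phi_i]$. The previous round, or nonnegativity if $i=1$, gives
$y_1+\dots+y_i\ge\phi_{i-1}>\phi_i-D$. So $y_1+\dots+y_i\ge\phi_i$ is a split
cut. After $n$ rounds this contradicts $\sum_jy_j\le K'$. By
Lemma~\ref{lem:bound}, and letting $K'\to\phi_n$, we get
$z(\cA_n)=\zi=\phi_n$.

For $n=2$ one round is enough. Row $1$, with the interval $[1-D,1]$, gives
$y_1\ge1$. Row $2$, with the interval $[0,D]$, gives $y_1+y_2\le0$, because
$y_1+y_2\le K'<D$. Both intervals contain $0$, so $z(\cA_1^0)=D$.

(ii) Let $K:=dD+1$, and choose $N>d$ with $N/(N-d)\le1+\varepsilon$. There are
variables $y_1,\dots,y_N$ of cost $1$ and a variable $y_0$ of cost $K$. For
each $T\subseteq\{1,\dots,N\}$ with $|T|\le d$ there is a row
\[
y_0+y(T^c)\equiv1\pmod D,\qquad\text{where }T^c:=\{1,\dots,N\}\setminus T .
\]
The point with $y_0=1$ and all other coordinates zero is feasible, so
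$\zi\le K$. The GMI cuts are $y_0+y(T^c)\ge1$. They hold for $y_0=0$ and
$y_1=\dots=y_N=1/(N-d)$, so $\zg\le1+\varepsilon$.

Let $0<K'<K$. Every trivial lifting gives $y_0$ a coefficient of at most
$1\le K/K'$. So it suffices to apply Lemma~\ref{lem:bound} to the other
columns. We use the following averaging fact. If $|T^c|\ge2$ and
$y\big((T\cup\{j\})^c\big)\ge\alpha>0$ for all $j\in T^c$, then summing over
$j$ gives
\begin{equation}\label{eq:avg}
y(T^c)\ \ge\ \frac{|T^c|}{|T^c|-1}\,\alpha\ >\ \alpha .
\end{equation}

In round $h=1,\dots,d$ we use the rows with $|T|=d-h+1$, each with the interval
$[(h-2)D+1,\,(h-1)D+1]$, and we derive $y(T^c)\ge(h-1)D+1$. These are split
cuts because $y(T^c)>(h-2)D+1$ is already known. For $h=1$ this follows from
nonnegativity, and for $h\ge2$ from \eqref{eq:avg} and the previous round.

In round $d$ we also use the row $T=\emptyset$, with the interval
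$[(d-1)D+1,\,K]$. Since $y_1+\dots+y_N\le K'<K$, it gives the cut
$y_1+\dots+y_N\le(d-1)D+1$. By \eqref{eq:avg}, this contradicts the other cuts
of round $d$. Each row has been used once. Letting $K'\to K$ gives
$z(\cA_d)=\zi=K$.
\end{proof}

\section{Limitation of small depth: Proof of Theorem~\ref{thm:approx}}
\label{sec:approx}

We construct a parity instance on which split cuts are weak, while the
continuous relaxation already has a large optimum. All quantities in the
theorem are invariant under unimodular transformations and under integer
translations of $b$. So we may assume $b=(\frac12,0,\dots,0)$. Put $N:=n-1$ and
$\ell:=8N$, so that $1\le K\le N/2000$.

\begin{lemma}\label{lem:exp}
There are sets $E_1,\dots,E_\ell\subseteq\{1,\dots,N\}$ of size at most $4$,
and bits $\epsilon_1,\dots,\epsilon_\ell\in\{0,1\}$, such that:
\begin{enumerate}
\item[(a)] $\big|\bigcup_{j\in F}E_j\big|>2|F|$ whenever $1\le|F|\le K$;
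\item[(b)] for every $V\subseteq\{1,\dots,N\}$, the number
$\epsilon_j+|V\cap E_j|$ is odd for at least $\ell/4$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form each $E_j$ from four independent uniform draws. For $1\le f\le K$, the
probability that (a) fails for some $F$ of size $f$ is at most
\[
\binom{8N}{f}\binom{N}{2f}\Big(\frac{2f}{N}\Big)^{4f}
\le\Big(\frac{8eN}{f}\Big)^f\Big(\frac{eN}{2f}\Big)^{2f}
\Big(\frac{2f}{N}\Big)^{4f}
=\Big(\frac{32e^3f}{N}\Big)^f\le3^{-f}.
\]
These bounds sum to less than $1$, so some choice satisfies (a). Fix it, and
choose the bits independently and uniformly. For a fixed $V$, the count in (b)
is binomial with parameters $\ell$ and $\frac12$. By Hoeffding's inequality it
is below $\ell/4$ with probability at most $e^{-\ell/8}=e^{-N}$. There are only
$2^N$ sets $V$.
\end{proof}

Let $\chi_j\in\{0,1\}^N$ be the indicator vector of $E_j$. The columns of $P$
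are $p_j:=\frac12(\epsilon_j,\chi_j)$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(i) We claim that no real vector $y\ge0$ with $\sum_jy_j\le K$ satisfies
$Py\in b+\Z^n$. Suppose that $y$ does. Then $\sum_j\epsilon_jy_j$ is an odd
integer, and $\deg(v):=\sum_{j:v\in E_j}y_j$ is an even integer for every
$v\in\{1,\dots,N\}$. The first condition shows that $F:=\{j:y_j\notin2\Z\}$ is
nonempty.

Every element of $W:=\bigcup_{j\in F}E_j$ has positive degree, and hence degree
at least $2$. The degrees sum to at most $4K$, so $|W|\le2K$. By
Lemma~\ref{lem:exp}(a), $F$ has no subset of size $K$. Thus $|F|<K$, and
Lemma~\ref{lem:exp}(a) now gives $|W|>2|F|$. As $|E_j|\le4$, some $v\in W$ lies
in $E_j$ for exactly one $j\in F$. Then $\deg(v)\in y_j+2\Z$ is not an even
integer, a contradiction.

So the polytope $\conv\{0,Kp_1,\dots,Kp_\ell\}$ is disjoint from the closed set
$b+\Z^n$. A small closed neighborhood of it is $(b+\Z^n)$-free and has $0$ in
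its interior. This neighborhood is contained in a maximal $(b+\Z^n)$-free set
$L$ \cite[Proposition 6]{ABP}. We have
$\widetilde\psi_L(p_j)\le\psi_L(p_j)\le1/K$ for all $j$, which proves (i).

(ii) Let $u=(u_0,u_1,\dots,u_N)\in\Z^n$ with $u\cdot b\notin\Z$, so that $u_0$
is odd. Let $V:=\{i\ge1:u_i\text{ is odd}\}$. The GMI cut of the aggregated row
has coefficient $1$ on $y_j$ if $\epsilon_j+|V\cap E_j|$ is odd, and
coefficient $0$ otherwise. By Lemma~\ref{lem:exp}(b), the point with all
coordinates equal to $4/\ell$ satisfies every such cut. Hence $\zs\le4$.
Theorem~\ref{thm:upper}(iii), with $D=2$, gives $z(\cU_d)\le4(4d-1)$.

(iii) Appending zero rows does not change $\zs$, so (ii) continues to hold. For
any integer matrix $A$, the unimodular map
$(\zeta,\zeta')\mapsto(\zeta,A\zeta+\zeta')$ turns the appended rows into
$(AP,Ab)$. With enough zero rows we may therefore apply Lemma~\ref{lem:bound}
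to any given finite list of aggregated rows, including zero rows, and the
resulting set lies in $\cU_d$. Since $\cU_d$ grows with $d$, it suffices to
treat $d\le K$.

Fix a set $T$ of columns. If no integer solution vanishes on $T$, then $2b$ is
not in the span modulo $2$ of the vectors $2p_j$, $j\notin T$. So there is
$u_T\in\Z^n$ with $u_T\cdot b\notin\Z$ and $u_T\cdot p_j\in\Z$ for all
$j\notin T$. For $T=\emptyset$ this would give the cut $0\ge1$, contrary to
$\zs\le4$. Hence integer solutions exist.

Let $\nu(T)$ be the minimum of $y(T)$ over all integer solutions. Reducing
modulo $2$ shows that the minimum is attained by a $0/1$ solution. Therefore
$\nu(T)\le|T|$, and $\nu(T\setminus\{j\})\ge\nu(T)-1$ for every $j$. We derive
in round $h$ the inequality $y(T)\ge h$ for all $T$ with $\nu(T)\ge h$.

For $h=1$, use the row aggregated by $u_T$, with its entries reduced to
$\{0,\frac12\}$, and the interval $[-\frac12,\frac12]$. Its split cut implies
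$y(T)\ge1$. For $h\ge2$ we have $|T|\ge2$, and the previous round gives
$y(T\setminus\{j\})\ge h-1$ for all $j\in T$. Averaging as in \eqref{eq:avg}
yields $y(T)>h-1$. Use a zero row, shifted by an integer vector to read $y(T)$,
with the interval $[h-1,h]$. It gives the split cut $y(T)\ge h$.

By (i), the set of all columns has $\nu\ge K\ge d$. So after $d$ rounds we have
$\sum_jy_j\ge d$, which refutes $\{y\ge0:\sum_jy_j\le K'\}$ for every
$0<K'<d$. Lemma~\ref{lem:bound} gives $z(\cU_d)\ge d$.
\end{proof}

\end{document}
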